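\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Thresholding for Structured Sparsity Promoting Functions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Suter, and Tripp generalized the minimax concave penalty by subtracting from a convex sparsity promoting function $f$ its Moreau envelope with parameter $\alpha$. Their main theorem gives a set on which the proximity operator of this difference, with parameter $\beta$, is zero. Its three cases, $\beta<\alpha$, $\beta=\alpha$, and $\beta>\alpha$, were proved by three different arguments. We derive all of them from one inequality, which follows in a few lines from the definitions. For $\beta>\alpha$, the same inequality raises the guaranteed threshold from $\alpha$ to $\sqrt{\alpha\beta}$, the largest value valid for every $f$.
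\end{abstract}

\textbf{\textit{Keywords---}} Moreau envelope, proximity operator, minimax concave penalty, sparsity threshold

\section{Introduction}

A penalty produces sparse estimates when its proximity operator sends small inputs exactly to zero. The $\ell_1$-norm does this, at the price of shrinking large inputs too. The minimax concave penalty (MCP) of Zhang \cite{Zhang} keeps the first effect and removes the second by giving up convexity.

Up to scaling, the MCP is the absolute value minus its Moreau envelope, and Selesnick \cite{Selesnick} used this representation to build nonseparable penalties. Shen, Suter, and Tripp \cite{SST} replaced the absolute value by an arbitrary convex sparsity promoting function $f$, obtaining the family $f_\alpha=f-\env_{\alpha f}$. Further theory and algorithms for this family appear in \cite{SST2,Tripp}. The main result of \cite{SST}, Theorem~2 there, says that $\prox_{\beta f_\alpha}$ vanishes on $\min\{\alpha,\beta\}\,\partial f(0)$ when $\beta\neq\alpha$, and on the relative interior of this set when $\beta=\alpha$.

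The proof in \cite{SST} is the only earlier one known to us; all numbering and comparisons refer to its arXiv version. It first confines the minimizers of the proximal objective to a ball and shows that the origin is one of them. Uniqueness is then treated case by case. For $\beta<\alpha$ it comes from the semiconvexity of $f_\alpha$, obtained by Fenchel conjugation. For $\beta=\alpha$ it uses the gradient of the envelope, a subdifferential sum rule, the monotonicity of $\partial f$, the firm nonexpansiveness of $\prox_{\alpha f}$, and a lemma on relative interiors. For $\beta>\alpha$ it requires an analysis of equality on the boundary of the ball.

In this paper, we show directly that the proximal objective exceeds its value at the origin by at least a positive multiple of $\|u\|^2$ at each point $u$. This gives minimality and uniqueness together, and the three cases become three choices of a scalar. The proof relies on no quoted results. It bounds the envelope by testing a point on the segment from $u$ to a minimizer of $f$. That device is familiar from the convergence analysis of proximal methods; see Ruszczy\'nski \cite[Lemma~7.12]{Rusz}, restated in \cite[Lemma~5]{DR}, and Nesterov \cite{Nesterov}. Our contribution is to apply it to thresholding, with the test point chosen so that the linear terms cancel.

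Section~\ref{sec:motivation} explains the idea, and Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:main} contains the entire proof and the improved threshold. Section~\ref{sec:example} shows that the thresholds are sharp, and Section~\ref{sec:conclusions} concludes.

\section{Motivation}\label{sec:motivation}

When $f=|\cdot|$, the function $f_\alpha$ is the scaled MCP
\begin{equation}\label{eq:mcp}
f_\alpha(u)=\begin{cases} |u|-\frac{1}{2\alpha}u^2, & \text{if } |u|\le\alpha;\\ \frac{\alpha}{2}, & \text{if } |u|\ge\alpha. \end{cases}
\end{equation}
The two branches combine into the single formula
$$
f_\alpha(u)=\max_{0\le s\le 1}\left\{s|u|-\frac{s^2}{2\alpha}u^2\right\}.
$$
For a general convex sparsity promoting $f$, we will see that $sf(u)-\frac{s^2}{2\alpha}\|u\|^2$ is still a lower bound for $f_\alpha(u)$. The bounds used in \cite[Lemma~2]{SST} are the endpoints $s=0$ and $s=1$. When $\beta\ge\alpha$, the quadratic lost by taking $s=1$ is at least the quadratic $\frac{1}{2\beta}\|u\|^2$ supplied by the proximal term, so further arguments are needed. However, the gain $sf(u)$ is linear in $s$ while the loss is quadratic in $s$. An intermediate value of $s$ therefore leaves room for a strict inequality.

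\section{Sparsity Promoting Functions: Definitions}\label{sec:def}

We work in $\mathbb{R}^n$ with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. The interior of a set $S$ relative to its affine hull is written $\ri(S)$. Let $\Gamma_0(\mathbb{R}^n)$ be the class of proper, lower semicontinuous, convex functions $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$. For such $f$,
$$
\partial f(0)=\{d\in\mathbb{R}^n: f(u)\ge f(0)+\langle d,u\rangle \text{ for all } u\in\mathbb{R}^n\}.
$$

\begin{definition}[\cite{SST}]
A function $f\in\Gamma_0(\mathbb{R}^n)$ is sparsity promoting if $f\ge f(0)=0$ and $\partial f(0)$ has a nonzero element.
\end{definition}

Let $f$ be such a function, and note that $0\in\partial f(0)$. For $\alpha>0$, set
\begin{equation}\label{eq:env}
\env_{\alpha f}(u)=\inf_{v\in\mathbb{R}^n}\left\{f(v)+\frac{1}{2\alpha}\|v-u\|^2\right\}
\quad\text{and}\quad f_\alpha=f-\env_{\alpha f}.
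\end{equation}
From $f\ge0$ and the choice $v=0$ we get $0\le\env_{\alpha f}(u)\le\frac{1}{2\alpha}\|u\|^2$. Thus $f_\alpha(0)=0$, and $f_\alpha=+\infty$ exactly where $f=+\infty$. For $\beta>0$ and $x\in\mathbb{R}^n$, the proximity operator of $f_\alpha$ is given by
\begin{equation}\label{eq:F}
\prox_{\beta f_\alpha}(x)=\argmin_{u\in\mathbb{R}^n}F(u),
\quad\text{where}\quad F(u)=f_\alpha(u)+\frac{1}{2\beta}\|u-x\|^2.
\end{equation}
In particular, $F(0)=\frac{1}{2\beta}\|x\|^2$.

\section{The Sparsity Threshold}\label{sec:main}

We need only one lemma.

\begin{lemma}\label{lem:growth}
Let $f\in\Gamma_0(\mathbb{R}^n)$ be sparsity promoting and let $\alpha,\beta>0$. If $x\in t\,\partial f(0)$ with $0<t\le\beta$, then the function $F$ in \eqref{eq:F} satisfies
\begin{equation}\label{eq:growth}
F(u)\ge F(0)+\frac{1}{2\beta}\left(1-\frac{t^2}{\alpha\beta}\right)\|u\|^2
\quad\text{for all } u\in\mathbb{R}^n.
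\end{equation}
\end{lemma}

\begin{proof}
We may assume $f(u)<+\infty$. Put $s=t/\beta\in(0,1]$ and take $v=(1-s)u$ in \eqref{eq:env}. Convexity and $f(0)=0$ give $f(v)\le(1-s)f(u)$, and the hypothesis on $x$ gives $tf(u)\ge\langle x,u\rangle$. Hence
$$
f_\alpha(u)\;\ge\; sf(u)-\frac{s^2}{2\alpha}\|u\|^2
\;\ge\;\frac{1}{\beta}\langle x,u\rangle-\frac{t^2}{2\alpha\beta^2}\|u\|^2.
$$
Adding $\frac{1}{2\beta}\|u-x\|^2=F(0)-\frac{1}{\beta}\langle x,u\rangle+\frac{1}{2\beta}\|u\|^2$ yields \eqref{eq:growth}.
\end{proof}

The main theorem now follows. The statement in \cite{SST} also assumes $x\in\dom(f)$, which we do not need.

\begin{theorem}[{\cite[Theorem~2]{SST}}]\label{thm:main}
Let $f\in\Gamma_0(\mathbb{R}^n)$ be sparsity promoting and let $\alpha,\beta>0$. Then $\prox_{\beta f_\alpha}(x)=\{0\}$ in each of the following cases:
\begin{enumerate}[{\normalfont (i)}]
\item $\beta<\alpha$ and $x\in\beta\,\partial f(0)$;
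\item $\beta=\alpha$ and $x\in\ri(\alpha\,\partial f(0))$;
\item $\beta>\alpha$ and $x\in\alpha\,\partial f(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find $t\in(0,\beta]$ with $x\in t\,\partial f(0)$ and $t^2<\alpha\beta$, since \eqref{eq:growth} then gives $F(u)>F(0)$ for every $u\ne0$.

(i) and (iii): Take $t=\min\{\alpha,\beta\}$.

(ii): The set $\alpha\,\partial f(0)$ contains $0$ and $x$, so its affine hull contains every multiple of $x$. As $x$ is a relative interior point, $\lambda x\in\alpha\,\partial f(0)$ for some $\lambda>1$. Take $t=\alpha/\lambda$.
\end{proof}

\begin{remark}
The dilation by $\lambda>1$ in Item (ii) also occurs in the proof of \cite[Lemma~3]{SST}.
\end{remark}

It is noted in \cite[Remark~2]{SST} that Item (iii) is not tight. Larger values of $t$ in Lemma~\ref{lem:growth} improve it for all $f$ at once.

\begin{corollary}\label{cor:sharp}
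Let $f\in\Gamma_0(\mathbb{R}^n)$ be sparsity promoting and let $\beta\ge\alpha>0$.
\begin{enumerate}[{\normalfont (i)}]
\item If $x\in t\,\partial f(0)$ for some $0<t<\sqrt{\alpha\beta}$, then $\prox_{\beta f_\alpha}(x)=\{0\}$.
\item If $x\in\sqrt{\alpha\beta}\,\partial f(0)$, then $0\in\prox_{\beta f_\alpha}(x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:growth} applies because $\sqrt{\alpha\beta}\le\beta$. The coefficient of $\|u\|^2$ in \eqref{eq:growth} is positive for $t<\sqrt{\alpha\beta}$ and zero for $t=\sqrt{\alpha\beta}$.
\end{proof}

\section{Example: The Absolute Value Function}\label{sec:example}

The thresholds above agree with those of the MCP, computed in \cite[Section~6.1]{SST}, so they cannot be raised in general. We include the short verification. Let $f=|\cdot|$, so that $\partial f(0)=[-1,1]$ and $f_\alpha$ is given by \eqref{eq:mcp}.

\underline{Case 1: $\beta<\alpha$.} If $x>\beta$, then $F(u)-F(0)=(1-x/\beta)u+O(u^2)$ is negative for small $u>0$. Hence $0\notin\prox_{\beta f_\alpha}(x)$, and the factor $\beta$ in Theorem~\ref{thm:main}(i) is optimal.

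\underline{Case 2: $\beta\ge\alpha$.} If $x\ge\sqrt{\alpha\beta}$, then $x\ge\alpha$ and
$$
F(x)=\frac{\alpha}{2}\le\frac{x^2}{2\beta}=F(0),
$$
with strict inequality when $x>\sqrt{\alpha\beta}$. Thus the origin is not the only minimizer at $x=\sqrt{\alpha\beta}$, and it is not a minimizer beyond that point. Both items of Corollary~\ref{cor:sharp} are therefore optimal.

\section{Conclusions}\label{sec:conclusions}

Testing the infimum that defines $\env_{\alpha f}(u)$ at the single point $(1-t/\beta)u$ proves all three cases of the thresholding theorem of Shen, Suter, and Tripp. It also gives an explicit quadratic growth bound for the proximal objective. Finally, it identifies the MCP threshold $\min\{\beta,\sqrt{\alpha\beta}\}$ as the largest $t$ such that $0\in\prox_{\beta f_\alpha}(x)$ for every convex sparsity promoting $f$ and every $x\in t\,\partial f(0)$.

\begin{thebibliography}{9}

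\bibitem{DR}
{\sc Y.~Du and A.~Ruszczy\'nski}, {\em Rate of convergence of the bundle method}, arXiv:1609.00842, 2016.

\bibitem{Nesterov}
{\sc Yu.~Nesterov}, {\em Gradient methods for minimizing composite objective function}, CORE Discussion Paper 2007/76, 2007.

\bibitem{Rusz}
{\sc A.~Ruszczy\'nski}, {\em Nonlinear Optimization}, Princeton University Press, 2006.

\bibitem{Selesnick}
{\sc I.~Selesnick}, {\em Sparse regularization via convex analysis}, IEEE Trans. Signal Process., 65 (2017), pp.~4481--4494; arXiv:1803.06765.

\bibitem{SST}
{\sc L.~Shen, B.~W. Suter, and E.~E. Tripp}, {\em Structured sparsity promoting functions}, arXiv:1809.06777, 2018.

\bibitem{SST2}
{\sc L.~Shen, B.~W. Suter, and E.~E. Tripp}, {\em Algorithmic versatility of SPF-regularization methods}, arXiv:1909.05419, 2019.

\bibitem{Tripp}
{\sc E.~E. Tripp}, Ph.D. dissertation, Department of Mathematics, Syracuse University, 2019, \texttt{https://surface.syr.edu/etd/1094}.

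\bibitem{Zhang}
{\sc C.-H. Zhang}, {\em Nearly unbiased variable selection under minimax concave penalty}, Ann. Statist., 38 (2010), pp.~894--942.

\end{thebibliography}

\end{document}
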